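# A Short Proof of the Convergence of Block-Iterative Equilibrium Programming in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combettes and Hirstoaga proved the convergence of two block-iterative resolvent methods for consistent countable systems of monotone equilibrium problems in a Hilbert space. The first converges weakly to a solution, and the second strongly to the solution nearest to a given point. We give a short, self-contained proof of this theorem under its original hypotheses: the bifunctions have the usual convexity and semicontinuity properties, and each is activated at bounded intervals with parameters bounded away from zero. The proof includes the existence of the resolvents and relies only on basic facts about the weak topology. It also shows that the second method still converges under quasi-cyclic activation.

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a closed convex set $\varnothing\neq K\subset\mathcal H$, and countably many bifunctions $F_i\colon K^2\to\mathbb R$, $i\in I$. Combettes and Hirstoaga [9] studied the problem

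$$\text{find } x\in S=\bigcap_{i\in I}S_i,\quad\text{where}\quad S_i=\{z\in K\mid(\forall y\in K)\ F_i(z,y)\ge0\},\tag{1.1}$$

and, given $a\in\mathcal H$, the problem

$$\text{find the point of } S \text{ nearest to } a.\tag{1.2}$$

As in their work, every $F_i$ is subject to the following requirements.

**Condition 1.1** For $F\colon K^2\to\mathbb R$ and all $x$, $y$, $z$ in $K$:

(i) $F(x,x)=0$.

(ii) $F(x,y)+F(y,x)\le0$.

(iii) $F(x,\cdot)$ is convex and lower semicontinuous.

(iv) $\limsup_{t\to0^+}F((1-t)x+tz,y)\le F(x,y)$.

The main result of [9], its Theorem 3.3, provides a weakly convergent method for (1.1) and a strongly convergent method for (1.2) when $S\ne\varnothing$. Its proof imports four results. One is the existence theorem of Blum and Oettli [3, Corollary 1], which rests on the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma. The others are a calculus rule for the operator class $\mathfrak T$ [7, Proposition 2.4] and two abstract convergence theorems for that class [2, Theorems 2.9 and 3.5]. The last of these depends in turn on Haugazeau's computation of the projection onto two half-spaces [11]. A separate argument [9, Lemma 2.13] is then needed to pass to weak limits in the bifunctions.

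The shortest alternative known to us represents each $F_i$ by a maximal monotone operator with the same resolvents [1] (see also [5, Proposition 2.1]) and appeals to the methods for common zeros in [2, 7]. This relocates the work. By Minty's theorem [13], maximality amounts to the existence of the resolvents, and the abstract convergence theory is still required. Recent treatments of that theory can be found in [8, 12].

Our aim is to prove the whole theorem without these results. There are three simplifications. First, the resolvents are obtained from a least-squares problem on a simplex. Second, the three branches of Haugazeau's update are merged into one formula, from which the two inequalities we need can be read off without projecting onto any set. Third, a single monotonicity inequality gives the uniqueness of the resolvents, the estimate for a block, and the passage to weak limits. The ideas taken from earlier work are identified in Remark 3.4.

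Section 2 contains the two lemmas on which the proof rests. In section 3, we prove the theorem and then weaken the activation rule in its strongly convergent part.

## 2 Notation and preliminary results

### 2.1 Notation

We write $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm, both in $\mathcal H$ and in $\mathbb R^m$, and $\mathbb N=\{0,1,\dots\}$. Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. A weak cluster point of a sequence is the weak limit of a subsequence.

We take for granted only the following facts about $\mathcal H$. Bounded closed convex sets are weakly compact, and bounded sequences have weak cluster points. If $z_n\rightharpoonup z$ and $u_n\to u$, then $\|z\|\le\liminf\|z_n\|$ and $\langle z_n\mid u_n\rangle\to\langle z\mid u\rangle$.

### 2.2 Estimates for two algorithms

The following are Algorithms 2.5 and 2.7 of [9]. The operators $T_n\colon\mathcal H\to\mathcal H$ will be specified in section 3. In both algorithms,

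$$w_n=x_n-T_nx_n.$$

**Algorithm 2.1** Take $\varepsilon\in\,]0,1]$ and $x_0\in\mathcal H$, and iterate $x_{n+1}=x_n-(2-\varepsilon)w_n$.

**Algorithm 2.2** Start from $x_0=a$. At iteration $n$, compute

$$\pi_n=\langle a-x_n\mid w_n\rangle,\quad\mu_n=\|a-x_n\|^2,\quad\nu_n=\|w_n\|^2,\quad\rho_n=\mu_n\nu_n-\pi_n^2.$$

Stop if $\rho_n=0$ and $\pi_n<0$. Otherwise, continue with

$$x_{n+1}=\begin{cases}x_n-w_n,&\text{if }\rho_n=0\text{ and }\pi_n\ge0;\\ a-(1+\pi_n/\nu_n)w_n,&\text{if }\rho_n>0\text{ and }\pi_n\nu_n\ge\rho_n;\\ x_n+(\nu_n/\rho_n)\big(\pi_n(a-x_n)-\mu_nw_n\big),&\text{if }\rho_n>0\text{ and }\pi_n\nu_n<\rho_n.\end{cases}\tag{2.1}$$

**Lemma 2.3** *Let $s\in\mathcal H$ and suppose that, at every iteration that is reached,*

$$\|w_n\|^2\le\langle x_n-s\mid w_n\rangle.\tag{2.2}$$

*Then:*

(i) *In Algorithm 2.1, $\|x_{n+1}-s\|^2\le\|x_n-s\|^2-\varepsilon(2-\varepsilon)\|w_n\|^2$ for every $n\in\mathbb N$.*

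(ii) *Algorithm 2.2 never stops and, for every $n\in\mathbb N$,*

$$\|x_n-s\|^2+\|x_n-a\|^2\le\|s-a\|^2,\tag{2.3}$$

$$\|w_n\|^2\le\|x_{n+1}-x_n\|^2\le\|x_{n+1}-a\|^2-\|x_n-a\|^2.\tag{2.4}$$

(iii) *In both algorithms, $(x_n)_{n\in\mathbb N}$ is bounded, $w_n\to0$, and $\sum_{n\in\mathbb N}\|x_{n+1}-x_n\|^2<+\infty$.*

*Proof.* (i): Expand $\|(x_n-s)-(2-\varepsilon)w_n\|^2$ and use (2.2).

(ii): Inequality (2.3) is equivalent to $\langle x_n-s\mid a-x_n\rangle\ge0$, which holds for $n=0$. Assume that it holds at iteration $n$. Drop the subscript from $w_n,\pi_n,\mu_n,\nu_n,\rho_n$, and put $e=x_n-s$ and $u=a-x_n$. Thus

$$\langle e\mid u\rangle\ge0\quad\text{and}\quad\langle e\mid w\rangle\ge\nu.\tag{2.5}$$

If $w=0$, then $x_{n+1}=x_n$ and there is nothing to prove. Otherwise, let $v=u-(\pi/\nu)w$, so that $\langle v\mid w\rangle=0$ and $\langle v\mid u\rangle=\|v\|^2=\rho/\nu$. If $\rho=0$, then $u=(\pi/\nu)w$ and (2.5) forces $\pi\ge0$. Hence the algorithm does not stop. Substituting for $v$, and using $\rho+\pi^2=\mu\nu$ in the third branch, we see that (2.1) reads

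$$x_{n+1}=x_n-d,\quad\text{where}\quad d=w-\theta v\quad\text{and}\quad\theta=\begin{cases}1,&\text{if }\pi\nu\ge\rho;\\ \pi\nu/\rho,&\text{otherwise.}\end{cases}\tag{2.6}$$

In either case,

$$\theta\le1,\qquad\theta\pi\ge0,\qquad\langle d\mid u\rangle=\pi-\theta\rho/\nu\ge0,\qquad(1-\theta)\langle d\mid u\rangle=0.\tag{2.7}$$

Since $v\perp w$ and $\langle d\mid u\rangle\ge0$, we have $\|w\|^2\le\|d\|^2\le\|u+d\|^2-\|u\|^2$, which is (2.4). Moreover, $u+d=(1-\theta)u+(1+\theta\pi/\nu)w$ and $\langle d\mid w\rangle=\nu$. Therefore (2.5) and (2.7) give

$$\langle x_{n+1}-s\mid a-x_{n+1}\rangle=\langle e-d\mid u+d\rangle=(1-\theta)\langle e\mid u\rangle+(1+\theta\pi/\nu)\big(\langle e\mid w\rangle-\nu\big)\ge0,$$

and the induction is complete.

(iii): Boundedness follows from (i) and (2.3), respectively. For the other claims, sum the inequalities in (i) and (2.4) over $n$. □

### 2.3 Resolvents of bifunctions

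**Lemma 2.4** *Let $F$ satisfy Condition 1.1. For every $x\in\mathcal H$ and $\gamma>0$, there is exactly one $z\in K$, denoted by $J_{\gamma F}x$, such that*

$$(\forall y\in K)\quad\gamma F(z,y)+\langle z-x\mid y-z\rangle\ge0.\tag{2.8}$$

*Moreover, if $z=J_{\gamma F}x$ and $z'=J_{\gamma'F}x'$, then*

$$\Big\langle z-z'\ \Big|\ \frac{x-z}{\gamma}-\frac{x'-z'}{\gamma'}\Big\rangle\ge0.\tag{2.9}$$

*Proof.* Let $z$ and $z'$ solve (2.8) for $(x,\gamma)$ and $(x',\gamma')$, respectively. Testing each inequality at the other point shows that the left-hand side of (2.9) is at least $-F(z,z')-F(z',z)\ge0$. When $(x,\gamma)=(x',\gamma')$, (2.9) gives $z=z'$.

To prove existence, we may replace $F$ by $\gamma F$ and assume that $\gamma=1$. For $y$ and $z$ in $K$, set

$$G(y,z)=F(y,z)+\tfrac12\|z-x\|^2-\tfrac12\|y-x\|^2\quad\text{and}\quad C_y=\{z\in K\mid G(y,z)\le0\}.\tag{2.10}$$

Each $C_y$ is closed and convex. It is also bounded. Indeed, by lower semicontinuity, $F(y,\cdot)\ge-1$ at the points of $K$ within some distance $\eta>0$ of $y$. By convexity, $F(y,z)\ge-\|z-y\|/\eta$ at all other points $z\in K$, so the quadratic term in $G(y,\cdot)$ dominates.

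Let $y_1,\dots,y_m\in K$ and let $B$ be the matrix with entries $B_{jk}=G(y_j,y_k)$. The entries of $B+B^\top$ are nonpositive, so $\langle\beta\mid B\beta\rangle\le0$ for all $\beta\in\mathbb R^m_+$. Let $\alpha$ minimize the differentiable function $\xi\mapsto\frac12\|(B\xi)^+\|^2$ over the simplex $\{\xi\in\mathbb R_+^m\mid\sum_k\xi_k=1\}$, where positive parts are taken coordinatewise. The gradient at $\alpha$ is $B^\top\beta$, with $\beta=(B\alpha)^+$. If $\tau=\sum_j\beta_j$ were positive, the first-order optimality condition, tested at the point $\beta/\tau$ of the simplex, would yield

$$0<\|\beta\|^2=\langle\beta\mid B\alpha\rangle\le\langle\beta\mid B\beta\rangle/\tau\le0.$$

Thus $B\alpha\le0$. By convexity, $G(y_j,\sum_k\alpha_ky_k)\le(B\alpha)_j\le0$ for every $j$, so $C_{y_1}\cap\dots\cap C_{y_m}\ne\varnothing$. Weak compactness now provides a point $z\in\bigcap_{y\in K}C_y$.

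Finally, take $y\in K$ and $t\in\,]0,1[$, and put $y_t=(1-t)z+ty$. Condition 1.1(i)&(iii) and the inclusion $z\in C_{y_t}$ give

$$0\le tF(y_t,y)+(1-t)F(y_t,z)\le tF(y_t,y)+(1-t)\Big(t\langle z-x\mid y-z\rangle+\frac{t^2}{2}\|y-z\|^2\Big).$$

Dividing by $t$ and letting $t\to0^+$, we obtain (2.8) from Condition 1.1(iv). □

By (2.8), $J_{\gamma F_i}x=x$ if and only if $x\in S_i$.

## 3 Block-iterative algorithms

From now on, each $F_i$ satisfies Condition 1.1. The construction and the hypotheses below are those of [9, section 3].

**Procedure 3.1** A number $\delta\in\,]0,1[$ is given. Once $x_n$ is known, $T_n$ is obtained as follows.

① Choose a nonempty finite set $I_n\subset I$.

② For $i\in I_n$, choose $\gamma_{i,n}>0$ and write $r_{i,n}(x)=x-J_{\gamma_{i,n}F_i}x$.

③ Choose nonnegative weights $(\omega_{i,n})_{i\in I_n}$ with sum $1$, in such a way that $\omega_{j,n}\ge\delta$ for some $j\in I_n$ at which $R_n=\max_{i\in I_n}\|r_{i,n}(x_n)\|$ is attained.

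④ For $x\in\mathcal H$, put

$$r_n(x)=\sum_{i\in I_n}\omega_{i,n}r_{i,n}(x)\quad\text{and}\quad\sigma_n(x)=\sum_{i\in I_n}\omega_{i,n}\|r_{i,n}(x)\|^2.$$

Choose $\lambda_n(x)\in[\delta,L_n(x)]$, where $L_n(x)=\sigma_n(x)/\|r_n(x)\|^2$ if $\sigma_n(x)>0$, and $L_n(x)=1$ otherwise.

⑤ Define $T_nx=x-\lambda_n(x)r_n(x)$.

**Condition 3.2**

(i) $S\ne\varnothing$.

(ii) The operators $T_n$ come from Procedure 3.1.

(iii) For each $i\in I$, there is an integer $M_i\ge1$ such that $i\in I_n\cup\dots\cup I_{n+M_i-1}$ for all $n\in\mathbb N$.

(iv) If $i\in I$ and $p_0<p_1<\cdots$ are iterations at which $i\in I_{p_n}$, then $\inf_{n\in\mathbb N}\gamma_{i,p_n}>0$.

**Theorem 3.3** [9, Theorem 3.3] *Let every $F_i$ satisfy Condition 1.1 and let Condition 3.2 hold. Then both algorithms generate well defined infinite sequences, and:*

(i) *Each sequence generated by Algorithm 2.1 converges weakly to a point of $S$.*

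(ii) *Problem (1.2) has exactly one solution, and each sequence generated by Algorithm 2.2 converges strongly to it.*

*Proof.* Let $s\in S$ and $x\in\mathcal H$. Taking $x'=z'=s$ in (2.9) gives $\|r_{i,n}(x)\|^2\le\langle x-s\mid r_{i,n}(x)\rangle$ for $i\in I_n$. Averaging, and using the convexity of $\|\cdot\|^2$, we get

$$\|r_n(x)\|^2\le\sigma_n(x)\le\langle x-s\mid r_n(x)\rangle.\tag{3.1}$$

In particular, $L_n(x)$ is well defined and at least $1$, so step ④ can be carried out. Now $w_n=\lambda_n(x_n)r_n(x_n)$, where $\lambda_n(x_n)\ge\delta$ and $\lambda_n(x_n)\|r_n(x_n)\|^2\le\sigma_n(x_n)$ by ④, while $\sigma_n(x_n)\ge\delta R_n^2$ by ③. Hence

$$\max\big\{\|w_n\|^2,\ \delta^2R_n^2\big\}\le\lambda_n(x_n)\sigma_n(x_n)\le\langle x_n-s\mid w_n\rangle.\tag{3.2}$$

Lemma 2.3 therefore applies to every $s\in S$. For either algorithm, $(x_n)_{n\in\mathbb N}$ is infinite and bounded, $x_{n+1}-x_n\to0$, and $w_n\to0$. By (3.2), $R_n\to0$ as well.

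Next, we claim that, for $i\in I$, $x\in\mathcal H$, and any sequence $(p_n)_{n\in\mathbb N}$ in $\mathbb N$,

$$\big[\,p_n\to+\infty,\quad x_{p_n}\rightharpoonup x,\quad(\forall n\in\mathbb N)\ i\in I_{p_n}\,\big]\quad\Rightarrow\quad x\in S_i.\tag{3.3}$$

Set $z_n=J_{\gamma_{i,p_n}F_i}x_{p_n}$ and $z=J_{F_i}x$. Then $\|x_{p_n}-z_n\|\le R_{p_n}\to0$, so $z_n\rightharpoonup x$. Condition 3.2(iv), applied to the increasing enumeration of $\{p_n\mid n\in\mathbb N\}$, gives $\inf_n\gamma_{i,p_n}>0$. Thus (2.9) yields

$$0\le\Big\langle z_n-z\ \Big|\ \frac{x_{p_n}-z_n}{\gamma_{i,p_n}}-(x-z)\Big\rangle\to-\|x-z\|^2.$$

Hence $x=J_{F_i}x$, which proves (3.3).

Suppose that $x_{k_n}\rightharpoonup x$ along a subsequence, and let $i\in I$. By Condition 3.2(iii), we can pick $p_n\in\{k_n,\dots,k_n+M_i-1\}$ with $i\in I_{p_n}$. Since $x_{n+1}-x_n\to0$, we have $x_{p_n}-x_{k_n}\to0$, and (3.3) gives $x\in S_i$. Thus all weak cluster points of $(x_n)_{n\in\mathbb N}$ lie in $S$, and there is at least one.

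(i): Let $x$ and $x'$ be weak cluster points. By Lemma 2.3(i), the quantity

$$2\langle x_n\mid x-x'\rangle=\|x_n-x'\|^2-\|x_n-x\|^2+\|x\|^2-\|x'\|^2$$

converges. Computing its limit along the two subsequences gives $\langle x\mid x-x'\rangle=\langle x'\mid x-x'\rangle$, that is, $x=x'$. Being bounded with a single weak cluster point, $(x_n)_{n\in\mathbb N}$ converges weakly to that point.

(ii): Let $x\in S$ be a weak cluster point. By (2.4), the bounded sequence $(\|x_n-a\|)_{n\in\mathbb N}$ is nondecreasing, and its limit is at least $\|x-a\|$ by weak lower semicontinuity. Taking $s=x$ in (2.3) therefore shows that $x_n\to x$. Passing to the limit in (2.3) now gives $\|x-s\|^2+\|x-a\|^2\le\|s-a\|^2$ for all $s\in S$. Hence $x$ is the only solution to (1.2). □

**Remark 3.4** The proof is related to earlier work as follows.

- The general plan of showing that the residuals vanish and then identifying the weak cluster points is that of [2, 7, 9]. Inequality (3.2) merges the estimate behind [7, Proposition 2.4] with [9, (3.7)]. The last step in part (i) is Opial's argument [14].

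- Algorithm 2.2 is due to Haugazeau [11], and the estimates in Lemma 2.3 are known. In [2, 12], those for Algorithm 2.2 are derived from the fact that (2.1) computes a projection. The one-parameter form (2.6) makes it unnecessary to establish that fact. Likewise, we never need to show that $S$ is closed and convex.

- The statement of Lemma 2.4 is known from [3, 9]. Solving the inequality with its arguments interchanged, and then moving along a segment, is Minty's device [13], used for bifunctions in [3]. The sum of squared positive parts, which here replaces the KKM lemma, is the function used by Brown and von Neumann for symmetric games [6]. Other approaches to existence are available: see [4] for one based on convex duality, and [10], where the penalized bifunction in (2.10) is studied in metric spaces.

- The proof of (3.3) is the usual closedness argument for monotone graphs, applied at the single test point $J_{F_i}x$. It replaces [9, Lemma 2.13]. As a result, items (i), (iii), and (iv) of Condition 1.1 are used only for the existence of the resolvents.

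The abstract strong convergence theorems of [2, 12] assume that all weak cluster points are solutions, whereas the last paragraph of the above proof uses only one. This allows unbounded gaps between activations in Algorithm 2.2. The rule below, and the use of the Cauchy–Schwarz inequality to exploit it, are adapted from the quasi-cyclic order in [15].

**Theorem 3.5** *Let every $F_i$ satisfy Condition 1.1 and let items (i), (ii), and (iv) of Condition 3.2 hold. Suppose that there are integers $0\le n_0<n_1<\cdots$ such that $\sum_{k\in\mathbb N}1/(n_{k+1}-n_k)=+\infty$ and that each $i\in I$ belongs to $I_{n_k}\cup\dots\cup I_{n_{k+1}-1}$ for all but finitely many $k$. Then each sequence generated by Algorithm 2.2 converges strongly to the unique solution to (1.2).*

*Proof.* Condition 3.2(iii) played no role in the proof of Theorem 3.3 up to and including (3.3). By the last paragraph of that proof, it suffices to find one weak cluster point in $S$. Put $D_k=\sum_{n=n_k}^{n_{k+1}-1}\|x_{n+1}-x_n\|$. By the Cauchy–Schwarz inequality and Lemma 2.3(iii),

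$$\sum_{k\in\mathbb N}\frac{D_k^2}{n_{k+1}-n_k}\le\sum_{n\in\mathbb N}\|x_{n+1}-x_n\|^2<+\infty.$$

Hence $\liminf D_k=0$. Along some subsequence of indices $k$, we thus have $D_k\to0$ and $x_{n_k}\rightharpoonup x$ for some $x\in\mathcal H$. Given $i\in I$, choose for all large $k$ an integer $p_k\in[n_k,n_{k+1}[$ with $i\in I_{p_k}$. Since $\|x_{p_k}-x_{n_k}\|\le D_k$, we have $x_{p_k}\rightharpoonup x$ along the same subsequence, and (3.3) gives $x\in S_i$. Therefore $x\in S$. □

**Remark 3.6** Condition 3.2(iii) implies the activation rule of Theorem 3.5 with $n_k=k^2$. The converse fails: take $I=\{1,2\}$, with $I_n=\{2\}$ when $n$ is a square and $I_n=\{1\}$ otherwise. We make no claim about Algorithm 2.1 under the weaker rule.

## References

[1] K. Aoyama, Y. Kimura, and W. Takahashi, Maximal monotone operators and maximal monotone functions for equilibrium problems, *J. Convex Anal.,* **15**, 395–409, 2008.

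[2] H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.,* **26**, 248–264, 2001.

[3] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student,* **63**, 123–145, 1994.

[4] R. I. Boţ and S.-M. Grad, Approaching the maximal monotonicity of bifunctions via representative functions, *J. Convex Anal.,* **19**, 713–724, 2012.

[5] L. M. Briceño-Arias, A Douglas–Rachford splitting method for solving equilibrium problems, arXiv:1110.1670, 2011.

[6] G. W. Brown and J. von Neumann, Solutions of games by differential equations, in *Contributions to the Theory of Games I* (H. W. Kuhn and A. W. Tucker, eds.), 73–79, Princeton University Press, Princeton, NJ, 1950.

[7] P. L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, in *Inherently Parallel Algorithms for Feasibility and Optimization* (D. Butnariu, Y. Censor, and S. Reich, eds.), 115–152, Elsevier, New York, 2001.

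[8] P. L. Combettes, The geometry of monotone operator splitting methods, *Acta Numer.,* **33**, 487–632, 2024.

[9] P. L. Combettes and S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.,* **6**, 117–136, 2005.

[10] L. Conger, F. Hoffmann, and G. Savaré, Dissipative evolutions in metric spaces, arXiv:2609.20998, 2026.

[11] Y. Haugazeau, *Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes,* Thèse, Université de Paris, Paris, France, 1968.

[12] J. I. Madariaga, An abstract stochastic Haugazeau method for best approximation, arXiv:2603.00891, 2026.

[13] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.,* **29**, 341–346, 1962.

[14] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.,* **73**, 591–597, 1967.

[15] P. Tseng, On the convergence of the products of firmly nonexpansive mappings, *SIAM J. Optim.,* **2**, 425–434, 1992.
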